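\documentclass[sigconf, screen, nonacm]{acmart}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{On- and Off-Policy Equivalences from a Single Variance Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An A/B-test can be analysed by comparing the means of its arms, or by treating it as logged data for off-policy evaluation.
Jeunen (2026) showed that the two analyses agree: Difference-in-Means is Inverse Propensity Scoring with an optimal baseline, and regression adjustment is Doubly Robust estimation with a centred, action-agnostic reward model.

We derive both equivalences from one argument of a few lines.
A baseline cannot change the spread of the weighted outcomes within an arm, so the best baseline is the one that makes their two arm means coincide.
That common mean is the difference in means.
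The argument applies unchanged to the population and to any sample containing both arms, whatever their sizes.
It also shows that the accompanying $N-2$ degrees-of-freedom rule is an identity only for balanced tests, and gives the correction for all others.
\end{abstract}

\maketitle

\section{Introduction \& Motivation}
Deciding whether to launch a policy requires an estimate of its effect.
Online experiments obtain one from the Difference-in-Means (DiM) estimator, or from its regression-adjusted form (RADiM), as in CUPED~\cite{Deng2013}, CUPAC~\cite{Li2020} and ML-RATE~\cite{Guo2021}.
Off-Policy Evaluation (OPE) starts from Inverse Propensity Scoring (IPS)~\cite{HT1952}, and lowers its variance with a baseline~\cite{Gupta2024,DeltaOPE} or a Doubly Robust (DR) correction~\cite{Dudik2014}.

Jeunen~\cite{Unifying} connects these toolkits through two equivalences:
\begin{enumerate}
\item \textbf{DiM $\equiv$ $\Delta\beta^\star$-IPS.} At any allocation ratio, IPS with the variance-minimising baseline has the mean and variance of DiM. With the sample version of that baseline, the two estimates are the same number.
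\item \textbf{RADiM $\equiv$ $\Delta$-DR.} The same relation holds between RADiM and DR with an optimally centred, action-agnostic reward model.
\end{enumerate}
The original proof imports a ratio formula for the optimal baseline, found in~\cite{DeltaOPE} by establishing unbiasedness and differentiating a second moment.
It evaluates that ratio and computes the resulting second moment.
It then carries out further mean and second-moment calculations for DR.

We replace this sequence with a single use of the law of total variance, conditioning on the arm.
The optimal baseline, the estimate and its variance are all read from that one decomposition.
We need no prior formula for the baseline, no derivative and no expansion of cross-terms.
Unbiasedness is a consequence of the argument and is never assumed, which is why the same lines also apply to a finite sample.

Several ingredients are known.
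The closest work is by Wu and Gagnon-Bartsch~\cite{LOOP}.
They observe that centring a unit's potential outcomes $t,c$ at $(1-p)t+pc$ makes its weighted outcome equal $t-c$ under either assignment (their Eq.~14).
Our last step is their identity, applied to arm means.
They then use separate calculations to obtain the variance (\S5.1) and to identify a leave-one-out estimator with DiM (\S4.1).
Related optimal adjustments are derived by Wang and Shah~\cite{WangShah} through a ratio formula, and by Najmi and Keselman~\cite{Najmi} through a variance decomposition conditional on covariates.

Short proofs also exist for the equality of point estimates alone.
It is immediate when the propensities equal the realised arm shares~\cite{Maharaj,Overlap}, and it is folklore that DR returns DiM when its reward model consists of the two sample means.
Neither observation shows which baseline is optimal or what variance it attains.
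Our contribution is the proof that obtains all of these conclusions together; the equivalences themselves are not ours.

\section{Background \& Notation}
We adopt the setting of~\cite[\S3]{Unifying}.
A unit with context $X$ is assigned to an arm $A\in\{\pi,\pi'\}$ and yields an outcome $Y$.
Assignment is independent of $X$, with probabilities $p\in(0,1)$ and $q=1-p$.
We write $\mu,\mu'$ and $\sigma^2,\sigma'^2$ for the means and (finite) variances of $Y$ in the two arms.
The estimand is $V_\Delta=\mu-\mu'$.

A dataset $\mathcal D=\{(x_i,a_i,y_i)\}_{i=1}^N$ has $n$ units in arm $\pi$ and $n'$ in arm $\pi'$.
Its arm means are $\hat\mu,\hat\mu'$, and its Bessel-corrected arm variances are $\hat\sigma^2,\hat\sigma'^2$.
We assume $n,n'\ge1$ whenever the former appear, and $n,n'\ge2$ for the latter.
Statements about sampling distributions assume i.i.d.\ units.
Identities on $\mathcal D$ require no such assumption.

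\subsection{Online Estimators}
The DiM estimator and its usual variance estimate are
\begin{equation}\label{eq:dim}
\hat V_{\rm DiM}=\hat\mu-\hat\mu',\qquad
\widehat{\Var}_{\rm DiM}=\frac{\hat\sigma^2}{n}+\frac{\hat\sigma'^2}{n'}.
\end{equation}
Given the arm sizes, $\hat V_{\rm DiM}$ is a difference of independent sample means, with expectation $V_\Delta$ and variance $\sigma^2/n+\sigma'^2/n'$.

For a model $f$ with $f(X)$ of finite variance, $\hat V_{\rm RADiM}$ is DiM computed on the residuals $Y-f(X)$.
This is the form in which~\cite{Unifying} treats CUPED, CUPAC and ML-RATE.
A subscript $f$ marks the moments of these residuals, as in $\hat\mu_f$ or $\sigma_f^2$.

\subsection{Off-Policy Estimators}
Pairwise OPE weights an action by the difference of its probabilities under two target policies, divided by its logging probability~\cite{DeltaOPE}.
Here the action is the arm, and the targets are ``always $\pi$'' and ``always $\pi'$''.
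The weights are therefore $w(\pi)=1/p$ and $w(\pi')=-1/q$.
With baseline $\beta$, the $\Delta\beta$-IPS estimator is
\begin{equation}\label{eq:ips}
\hat V_{\rm IPS}(\beta)=\frac1N\sum_{i=1}^N w(a_i)(y_i-\beta).
\end{equation}
The $\Delta$-DR estimator averages
\[
w(a_i)\big(y_i-f(x_i,a_i)\big)+f(x_i,\pi)-f(x_i,\pi').
\]
For an action-agnostic model $f(x,a)=f(x)$, this is
\begin{equation}\label{eq:dr}
\hat V_{\rm DR}(f)=\frac1N\sum_{i=1}^N w(a_i)\big(y_i-f(x_i)\big).
\end{equation}

\section{Aligning the Arms}
We first find the optimal baseline under an arbitrary distribution, whose arm probabilities need not match the $p$ and $q$ in the weights.

\paragraph{Claim}
Let $(A,Y)$ have any distribution in which the arms have probabilities $\alpha,\alpha'>0$, and $Y$ has arm means $m,m'$ and finite arm variances $v,v'$.
Then the variance of $Z_\beta=w(A)(Y-\beta)$ has the unique minimiser $b=qm+pm'$, and
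\begin{equation}\label{eq:claim}
\E[Z_b\mid A]=m-m',\qquad
\Var(Z_b)=\frac{\alpha v}{p^2}+\frac{\alpha' v'}{q^2}.
\end{equation}

\begin{proof}
$Z_\beta$ equals $(Y-\beta)/p$ in one arm and $(\beta-Y)/q$ in the other.
By the law of total variance,
\[
\Var(Z_\beta)=\underbrace{\frac{\alpha v}{p^2}+\frac{\alpha' v'}{q^2}}_{\text{free of }\beta}
+\underbrace{\Var\big(\E[Z_\beta\mid A]\big)}_{\ge\,0}.
\]
The last term is zero exactly when the two arm means agree:
\[
\frac{m-\beta}{p}=\frac{\beta-m'}{q},
\qquad\text{that is,}\qquad \beta=qm+pm'.
\]
Both fractions then equal $m-m'$.
\end{proof}

The equivalences now follow by substitution.

\paragraph{Difference-in-Means}
Under the population distribution, $\alpha=p$ and $\alpha'=q$.
The estimator~\eqref{eq:ips} averages $N$ independent copies of $Z_\beta$.
Its optimal baseline is thus $\beta^\star=q\mu+p\mu'$, and~\eqref{eq:claim} gives
\begin{equation}\label{eq:pop}
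\E\big[\hat V_{\rm IPS}(\beta^\star)\big]=V_\Delta,\quad
\Var\big[\hat V_{\rm IPS}(\beta^\star)\big]=\frac{\sigma^2}{Np}+\frac{\sigma'^2}{Nq}.
\end{equation}
These are the mean and variance of DiM at $n=Np$ and $n'=Nq$, the arm sizes used in~\cite{Unifying}.\footnote{The derivation in~\cite{Unifying} sets $\E[Z_{\beta^\star}]=0$, which requires $V_\Delta=0$. Equation~\eqref{eq:pop} confirms that its variance formula holds for every effect size.}

Under the uniform distribution on the rows of $\mathcal D$, the arm means are $\hat\mu,\hat\mu'$ and the mean of $Z_\beta$ is $\hat V_{\rm IPS}(\beta)$.
So $\hat\beta^\star=q\hat\mu+p\hat\mu'$, the sample baseline of~\cite{Unifying}, uniquely minimises the empirical variance, and~\eqref{eq:claim} gives
\begin{equation}\label{eq:sample}
\hat V_{\rm IPS}(\hat\beta^\star)=\hat\mu-\hat\mu'=\hat V_{\rm DiM}.
\end{equation}
This holds on every dataset, whether or not $n=Np$, so the two estimators have the same distribution under any design.\footnote{As a function of $\beta$, \eqref{eq:ips} is affine with slope $(n'/q-n/p)/N$. If $n=Np$, then~\eqref{eq:sample} therefore extends to every baseline, including $\beta^\star$. Otherwise it holds for $\hat\beta^\star$ alone. The same applies to the shift in~\eqref{eq:drsample}.}
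The first equivalence is proved.

\paragraph{Regression Adjustments}
By~\eqref{eq:dr}, $\hat V_{\rm DR}(f+c)$ is IPS with baseline $c$ on the residuals $Y-f(X)$, and RADiM is DiM on those same residuals.
We can thus reuse~\eqref{eq:pop} and~\eqref{eq:sample} with $Y-f(X)$ in place of $Y$.
For fixed $f$, the mean of $f(X)$ is the same in both arms, so the optimal shift is $c^\star=\beta^\star-\E[f(X)]$.
This centres the model at $\beta^\star$, exactly as~\cite{Unifying} requires.
Equation~\eqref{eq:pop} becomes
\begin{equation}\label{eq:drpop}
\begin{aligned}
\E\big[\hat V_{\rm DR}(f+c^\star)\big]&=V_\Delta,\\
\Var\big[\hat V_{\rm DR}(f+c^\star)\big]&=\frac{\sigma_f^2}{Np}+\frac{\sigma_f'^2}{Nq},
\end{aligned}
\end{equation}
which are the mean and variance of RADiM at $n=Np$, $n'=Nq$.
As $\E[w(A)]=0$, every other fixed shift is unbiased too.
With $\hat c^\star=q\hat\mu_f+p\hat\mu_f'$, Equation~\eqref{eq:sample} becomes
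\begin{equation}\label{eq:drsample}
\hat V_{\rm DR}(f+\hat c^\star)=\hat V_{\rm RADiM}.
\end{equation}
This last identity treats the predictions as given numbers, so it also covers models fitted or cross-fitted on $\mathcal D$.
The second equivalence is proved.

\paragraph{A Note on Degrees of Freedom}
It remains to compare the variance estimates that an implementation would report.
We do so for DiM; for RADiM, substitute residuals as above.
Let $z_i=w(a_i)(y_i-\hat\beta^\star)$, with mean $\bar z$.
By~\eqref{eq:claim}, $\bar z$ is also the mean within each arm, so
\begin{equation}\label{eq:ss}
\begin{aligned}
S&:=\sum_{i:\,a_i=\pi}(z_i-\bar z)^2=\frac{(n-1)\hat\sigma^2}{p^2},\\
S'&:=\sum_{i:\,a_i=\pi'}(z_i-\bar z)^2=\frac{(n'-1)\hat\sigma'^2}{q^2}.
\end{aligned}
\end{equation}
On every dataset, we therefore have
\begin{equation}\label{eq:varest}
\frac{p^2S}{n(n-1)}+\frac{q^2S'}{n'(n'-1)}=\widehat{\Var}_{\rm DiM}.
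\end{equation}
When $n=Np$, the left-hand side is
\begin{equation}\label{eq:hc2}
\frac1{N^2}\left(\frac{n}{n-1}\,S+\frac{n'}{n'-1}\,S'\right),
\end{equation}
the empirical variance of the IPS mean with Bessel's correction applied arm by arm.

In~\cite{Unifying}, the pooled quantity $(S+S')/\big(N(N-2)\big)$ is said to match $\widehat{\Var}_{\rm DiM}$ exactly.
Since $S$ and $S'$ can be varied separately, it equals~\eqref{eq:hc2} for all outcomes if and only if
\[
\frac{n}{n-1}=\frac{n'}{n'-1}=\frac{N}{N-2},
\qquad\text{that is,}\qquad n=n'.
\]
This proves the $N-2$ rule for balanced tests, and shows that it is not an identity otherwise.
For example, take $p=1/3$, with outcomes $(0,2)$ under $\pi$ and $(0,0,0,0)$ under $\pi'$.
Then $\hat\beta^\star=2/3$ and $z=(-2,4,1,1,1,1)$.
The pooled rule gives $18/24$, whereas~\eqref{eq:dim} and~\eqref{eq:hc2} both give $1$.
The distinction is the one between the HC1 and HC2 corrections in regression~\cite{MacKinnonWhite}, the second of which is known to reproduce the DiM variance estimate~\cite{SamiiAronow}.

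\section{Conclusions \& Outlook}
In an A/B-test, the importance weight is constant within each arm.
A baseline can then affect only the variance between the arms, and the optimal one removes it.
Applied to outcomes, this gives the equivalence of DiM and $\Delta\beta^\star$-IPS in~\eqref{eq:pop} and~\eqref{eq:sample}.
Applied to residuals, it gives the equivalence of RADiM and $\Delta$-DR in~\eqref{eq:drpop} and~\eqref{eq:drsample}.
Practitioners who want the reported standard errors to agree as well should use~\eqref{eq:varest}.

The proof also shows where the equivalence ends.
Weights that exploit overlap between the tested policies~\cite{Overlap} vary within an arm, so the within-arm variance is no longer free of $\beta$.
Such estimators generally differ from DiM, and their finite-sample variance corrections call for a separate analysis.

\end{document}
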